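# Risk-sensitive Bandits: How Many Arms Must Be Mixed, and How Many Must Be Kept?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a bandit policy is judged by a distortion riskmetric, the best policy may mix several arms. This paper determines how many arms are needed to form a good mixture, and how many must be kept when further arms may still arrive. Both numbers equal one for the expected reward, but in general they are exponentially far apart. (i) For every continuous distortion, the worst-case number of arms in an optimal mixture is one more than the number of points where the distortion is not locally convex. (ii) For a class that includes Gini deviation and every non-convex $C^2$ distortion, an $\varepsilon$-optimal mixture needs $\Theta(\varepsilon^{-1/2})$ arms, but $\exp(\Theta(\varepsilon^{-1/2}))$ arms must be kept. For a concave piecewise linear distortion with $m$ kinks, the two numbers are $m+1$ and $\Theta(\varepsilon^{-m/2})$. (iii) For Lipschitz distortions in these classes, we determine the minimax regret of single-pass policies that store $M$ of $K$ arms, up to a factor $(\log K)^{1/3}$. It has a floor of order $(\log M)^{-2}$ or $M^{-2/m}$, respectively, at every horizon.

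## 1 MOTIVATION & OVERVIEW

Under the expected-reward objective, an arm that loses to another arm can be forgotten. The winner is at least as useful now, and it stays so whatever arms become available later. Streaming bandit algorithms rest on this fact.

Tatlı et al. (2025a) judge a policy by a *distortion riskmetric* (DR; Wang et al., 2020) of the mixture of arms that it plays. For a distribution $F$ on $[0,1]$ with survival function $S_F=1-F$, the DR with distortion $h$ is

$$U_h(F)\triangleq\int_0^1 h\big(S_F(x)\big)\,{\rm d}x .$$

They observe that a mixture can be strictly better than every solitary arm. The worth of an arm therefore depends on the arms with which it can be mixed. This raises two questions. How many arms does a good mixture need? And how many arms must be kept if their future partners are not yet known?

**Mixture bandits.** A solitary arm is optimal for quasiconvex objectives (Cassel et al., 2018), and in particular for convex $h$. Every strictly concave $h$ has an instance where mixing is necessary (Tatlı et al., 2025b). Rezaei et al. (2025) and Carrasco and Cholaquidis (2026) learn optimal mixtures for other objectives. To our knowledge, neither of the two numbers above has been determined for DRs.

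**Contributions.** We (i) find the exact worst-case support size of an optimal mixture for every continuous $h$, and the order of the loss from using fewer arms for broad classes of $h$; (ii) give single-pass rules for discarding arms, with matching lower bounds; and (iii) derive the minimax regret under limited arm memory. Table 1 covers every DR tabulated by Tatlı et al. (2025a).

**Table 1.** Worst-case numbers of arms as $\varepsilon\to0$.

| Distortion riskmetric | Optimal mixture | $\varepsilon$-optimal mixture | Arms to keep for loss $\varepsilon$ |
|---|---|---|---|
| Mean; any convex $h$ | 1 | 1 | 1 |
| Upper-tail CVaR; mean-median deviation; inter-ES range at level $1/2$ | 2 | 2 | $\Theta(\varepsilon^{-1/2})$ |
| Inter-ES range at a level above $1/2$ | 3 | 3 | $\Theta(\varepsilon^{-1})$ |
| Gini; dual power; quadratic; proportional hazard; Wang's right-tail; Tversky–Kahneman | all $K$ | $\Theta(\varepsilon^{-1/2})$ | $\exp(\Theta(\varepsilon^{-1/2}))$ |

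**Key observations.** For each quantile constraint that is imposed on a mixture, one more arm is needed. This explains the small supports. However, a late arm can be the exact complement of any one of exponentially many earlier arms, and no mixture of the others can replace that one. Small supports therefore do not imply small memory.

**Technical challenge.** Covering all distributions to Wasserstein accuracy $\varepsilon$ keeps $\exp(\Theta(1/\varepsilon))$ arms, even for Lipschitz $h$. We instead discretize a primal and a dual variable together, so that the loss is a product of two errors. When $h$ has unbounded slope, each arm also needs its own tolerance.

**Organization.** Section 2 sets up the model, Section 3 gives the algorithms, and Section 4 states the results. The proofs are in the appendices.

## 2 ARM-LIMITED FRAMEWORK

**Bandit model.** An arm is identified with its reward distribution on $[0,1]$. A *family* is a finite list of arms, with repetitions allowed. The distortion $h:[0,1]\to\mathbb R$ is continuous, and $h(0)=0$. The oracle value of a family $\mathcal A$ is

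$$V(\mathcal A)\triangleq\max\{U_h(G):G\in\operatorname{conv}\mathcal A\}.$$

If a policy $\pi$ pulls arm $F_i$ a total of $\tau_T(i)$ times in $T$ rounds, its regret, as defined by Tatlı et al. (2025a), is

$$\mathfrak R^\pi_{\mathcal A}(T)\triangleq V(\mathcal A)-\mathbb E\,U_h\Big(\sum_i\frac{\tau_T(i)}{T}F_i\Big).$$

**Supports and shortlists.** The losses from mixing only $k$ arms and from keeping only $M$ arms are

$$\Gamma(k)\triangleq\sup_{\mathcal A}\min_{\substack{\mathcal B\subseteq\mathcal A\\1\le|\mathcal B|\le k}}\big[V(\mathcal A)-V(\mathcal B)\big],$$

$$\Lambda(M)\triangleq\sup_{\mathcal A}\min_{\substack{\mathcal B\subseteq\mathcal A\\1\le|\mathcal B|\le M}}\ \sup_{\mathcal C}\big[V(\mathcal A\cup\mathcal C)-V(\mathcal B\cup\mathcal C)\big].$$

Here $\mathcal C$ is a possibly empty family of later arms, and we call $\mathcal B$ a *shortlist*.

**Single-pass policies.** We use the streaming model of Assadi and Wang (2020). The $K$ arms arrive one at a time, and their distributions are unknown. A policy may pull the current arm or any of at most $M$ stored arms. An arm that is passed over or removed from storage is lost. The policy knows $h,K,T$, may randomize, and may remember all observations. We write $\mathfrak R^\star(K,M,T)$ for the minimax regret of such policies.

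**Shape of the distortion.** A point of $(0,1)$ is a *bend* if $h$ is convex on no neighborhood of it. Let $\mathsf b(h)\in\{0,1,\dots,\infty\}$ be the number of bends.

The *gap* of $h$ on a closed interval is the largest difference between $h$ and its greatest convex minorant on that interval. For concave $h$, this minorant is the chord. Let $e_k(h)$ be the infimum, over partitions of $[0,1]$ into $k$ intervals, of the largest gap.

**Definition 1 (Polygonal).** $h$ is *$m$-polygonal* if it is concave and piecewise linear with exactly $m\ge1$ kinks.

**Definition 2 (Curved).** $h$ is *curved* if it is strongly concave on some interval and $h=f+g$, where $f$ is concave, $g$ is convex, and both are Hölder continuous. We normalize $f(0)=g(0)=0$.

Suppose that a non-convex $h$ is $C^2$ on $(0,1)$ and $|h''(u)|\le C\min\{u,1-u\}^{q-2}$ for some $q\in(0,1)$. Then $h$ is curved: take $g$ to be a large multiple of $1-u^q-(1-u)^q$. This covers all non-convex $h\in C^2[0,1]$ and the last row of Table 1.

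Unless stated otherwise, $c,C>0$ and the constants in $\asymp$ depend only on $h$.

## 3 SHORTLISTING ALGORITHMS

**Overview.** We first give two rules that receive the arms' distributions one at a time. Both rank the arms by many fixed scores and keep only top scorers. The bandit policy applies these rules to empirical distributions.

### 3.1 Affine Certificates

Fix knots $0=u_0<u_1<\dots<u_m<u_{m+1}=1$, weights $\mu_1,\dots,\mu_m>0$, and a functional $\ell$ that is affine in the distribution. Define

$$W(F)\triangleq\ell(F)+\sum_{j=1}^m\mu_jL_F(u_j),\qquad L_F(t)\triangleq\int_0^1\min\{S_F(x),t\}\,{\rm d}x.\tag{1}$$

A polygonal DR has this form, where $\mu_j$ is the drop in slope at the kink $u_j$. Write $u=(u_1,\dots,u_m)$ and $\langle s,z\rangle_\mu=\sum_j\mu_js_jz_j$. For $s,z\in[0,1]^m$, let

$$\psi_{F,s}(z)\triangleq\ell(F)+\sum_j\mu_jL_F(s_j)+\langle u-s,z\rangle_\mu .$$

Let $\mathcal S$ and $\mathcal Z$ be the sets of nondecreasing and nonincreasing vectors in $[0,1]^m$, respectively.

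**Lemma 1 (Certificates).**

(a) If $G=\sum_i\alpha_iF_i$ is a mixture, there are $s^i\in\mathcal S$ such that $\sum_i\alpha_is^i=u$ and $W(G)=\sum_i\alpha_i\psi_{F_i,s^i}(z)$ for all $z$.

(b) If $W\le v$ on the convex hull of a family $\mathcal D$, there is $z\in\mathcal Z$ such that $\psi_{F,s}(z)\le v$ for all $F\in\mathcal D$ and $s\in[0,1]^m$.

### 3.2 Rule for Polygonal Distortions

Take $W=U_h$ and an integer $n\ge1$. Divide $[0,1]^m$ into closed cubes of side $1/n$, and let $y_R$ be the lowest corner of a cube $R$. Put $\eta=n^{-2}\sum_j\mu_j$. Let $\mathcal A$ be the arms seen so far, and let

$$E(z)\triangleq\max\{\psi_{F,s}(z):F\in\mathcal A,\ s\in[0,1]^m\}.$$

1. For each pair of cubes $(Q,R)$, the *record* $\psi_{Q,R}$ is a function $\psi_{F,s}$, with $F\in\mathcal A$ and $s\in Q$, whose value at $y_R$ is largest. A record changes only when it is strictly beaten.
2. The pair is *active* if $\psi_{Q,R}(z)\ge E(z)-\eta$ for some $z\in R$.
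3. Keep the arms that hold records of active pairs.

The envelope $E$ only increases. Hence an inactive pair stays inactive until a new arm takes its record, and a discarded arm is never needed again.

### 3.3 Rule for Curved Distortions

Two lemmas reduce $h=f+g$ to objectives of the form (1).

**Lemma 2 (Balanced knots).** Let $f$ be continuous and concave, let $k=m+1\ge2$, and suppose $\varepsilon\triangleq e_k(f)>0$. There are knots for which the gap on each of the $k$ intervals equals $\varepsilon$. Let $d_j=u_j-u_{j-1}$, and let $\mu_j$ be the slope drops of the linear interpolant $\tilde f$. Then

$$\frac{\varepsilon}{\mu_j}\le\min\{d_j,d_{j+1}\},\qquad \prod_{j=1}^m\mu_j\prod_{j=1}^kd_j\le\prod_{j=1}^m e_{\lceil j/2\rceil}(f).\tag{2}$$

**Lemma 3 (Hölder convex functions).** Let $g$ be convex and Hölder continuous. There is $C$, depending on $g$, such that for every $k\ge2$:

(a) $e_k(-g)\le Ck^{-2}$;

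(b) there is a set $\mathcal N_k$ of at most ${\rm e}^{Ck}$ affine functionals with $0\le U_g-\max_{\ell_0\in\mathcal N_k}\ell_0\le Ck^{-2}$.

Fix $k\ge2$ and take the knots of Lemma 2. For $s\in\mathcal S$, set $s_0=0$, $s_k=1$, and

$$\zeta(s)\triangleq1+\frac1k\sum_{j=1}^k\frac{s_j-s_{j-1}}{d_j},\qquad\lambda(s)\triangleq\frac1{\zeta(s)},\qquad\phi(s)\triangleq\lambda(s)(u-s).$$

The function $\zeta$ sets the tolerance for each arm. It is affine and $\zeta(u)=2$, so it averages to $2$ in Lemma 1(a).

A *type* is a nonempty set of the form

$$Q=\big\{s\in\mathcal S:\ \lambda(s)/\varepsilon\in[i_0,i_0+1],\ \ \mu_j\phi_j(s)/\varepsilon\in[i_j,i_j+1]\text{ for }1\le j\le m\big\},$$

where $i_0,\dots,i_m$ are integers and $0\le i_0\le1/\varepsilon$. The types are compact and cover $\mathcal S$.

1. For each $\ell_0\in\mathcal N_k$, write $W=\ell_0+U_{\tilde f}$ in the form (1).
2. For each such $W$, each type $Q$, and each $y\in\mathcal Z\cap(\mathbb Z/k)^m$, give arm $F$ the score $\max_{s\in Q}\lambda(s)\psi_{F,s}(y)$.
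3. For each score, keep the earliest arm with the highest value seen so far.

### 3.4 The Bandit Policy

Let $\delta=(K\log K/T)^{1/3}$, and choose the largest $n$ or $k$ for which the rule is guaranteed to keep at most $M$ arms.

**Explore.** Pull each arriving arm $n_0=\lceil\delta^{-2}\log K\rceil$ times, and pass its empirical distribution to the rule.

**Commit.** After the last arm, find the empirically best mixture $\alpha$ of the stored arms. Pull stored arm $i$ a further $\lfloor\alpha_i(T-Kn_0)\rfloor$ times. Spend any remaining rounds on any stored arm.

## 4 LOSS AND REGRET ANALYSIS

We begin with the number of arms that must be mixed.

**Theorem 1 (Optimal mixtures).** For every continuous $h$, every family of $K$ arms has an optimal mixture supported on at most $\min\{K,1+\mathsf b(h)\}$ arms. Some family of $K$ arms has no optimal mixture with smaller support.

**Theorem 2 (Approximate mixtures).** For every continuous $h$, we have $\Gamma(k)\le e_k(h)$. If $h$ is concave, then $\Gamma(k)\ge\frac12e_{4k}(h)$. If $h$ is curved, then $\Gamma(k)\asymp k^{-2}$.

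The main result concerns the number of arms that must be kept.

**Theorem 3 (Shortlists).**

(i) If $h$ is convex, then $\Lambda(1)=0$.

(ii) If $h$ is $m$-polygonal, then $\Lambda(M)\asymp M^{-2/m}$.

(iii) If $h$ is curved, then $\Lambda(M)\asymp(\log M)^{-2}$ for $M\ge2$.

(iv) If $\mathsf b(h)=\infty$, then $M^a\Lambda(M)\to\infty$ for every $a>0$.

The rules of Section 3 attain the upper bounds in (ii) and (iii) in one pass.

In particular, a concave distortion admits shortlists of size polynomial in $1/\varepsilon$ if and only if it is piecewise linear. For a $C^2$ distortion, either one arm suffices or $\exp(\Theta(\varepsilon^{-1/2}))$ arms are needed.

**Proof sketch.** By Lemma 1, the value of $\mathcal B\cup\mathcal C$ is certified by a single vector $z$. A top scorer nearly dominates all arms of its type near $z$, so $z$ is nearly a certificate for $\mathcal A\cup\mathcal C$ as well. For the lower bound in (iii), we perturb an $n$-step survival function in exponentially many directions. A late arm with the opposite perturbation cancels exactly one of them, and losing that one costs order $n^{-2}$.

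**Theorem 4 (Single-pass regret).** Let $\varrho(M)=M^{-2/m}$ if $h$ is $m$-polygonal, and $\varrho(M)=(\log M)^{-2}$ if $h$ is curved. Let $q\in(0,1]$ be a Hölder exponent of $h$. For $M\ge2$ and $T\ge K\ge20M$,

$$c\Big[\varrho(M)+\Big(\frac KT\Big)^{1/3}\Big]\le\mathfrak R^\star(K,M,T)\le C\Big[\varrho(M)+\Big(\frac{K\log K}{T}\Big)^{q/3}\Big].$$

**Important cases.** For Gini deviation, a policy that stores a twentieth of the arms still has worst-case regret $\Omega((\log K)^{-2})$ at every horizon. Also, Tatlı et al. (2025a) list solitary arms as optimal for their monotone DRs under Bernoulli rewards. By Theorem 1, with general rewards the dual power, quadratic and proportional hazard DRs can require all $K$ arms.

**Relevance to the existing literature.** For the mean, one stored arm suffices to find an $\varepsilon$-best arm with optimal sample complexity (Jin et al., 2021). The optimal single-pass regret with $K/20$ stored arms is of order $(K/T)^{1/3}$, and $O(\log^*K)$ stored arms already attain it (Wang, 2023). The term $(K/T)^{1/3}$ in our lower bound comes from that work. The term $\varrho(M)$ has no counterpart for the mean.

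For smooth concave objectives, general sparsification gives loss $O(1/k)$ with $k$ arms (Clarkson, 2010). Theorem 2 shows that the correct order for curved DRs is $k^{-2}$. Its upper bound uses Carathéodory's vertex argument, which Main and Randour (2025) apply to mixed strategies with finitely many linear objectives.

Shortlists are a form of composable coreset (Indyk et al., 2014), and several of our tools come from geometry and risk theory. Lemma 1 builds on the CVaR formula of Rockafellar and Uryasev (2000). The exponent $m/2$ is the one familiar from polytope approximation and $\varepsilon$-kernels (Dudley, 1974; Agarwal et al., 2004). We count active pairs with a discrete form of the parametrization of Minty (1962). The use of nearly orthogonal points followed by an antipode comes from the enclosing-ball lower bound of Agarwal and Sharathkumar (2015).

## 5 CONCLUDING REMARKS

Mixture optimality has a modest effect on how many arms a policy must play and a much larger effect on how many it must keep. The shape of the distortion determines both. We have counted arms only, and have not optimized computation or the storage of observations. For distortions whose curvature is singular with infinite support, Theorem 3(iv) rules out polynomial shortlists, but the exact rate remains open.

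---

## A Auxiliary Lemmas

### A.1 Splitting at Quantiles and Proof of Lemma 1

Given a distribution $G$ and knots $u_1<\dots<u_m$, choose $x_j,\theta_j\in[0,1]$ so that the affine functional

$$\sigma_j(F)\triangleq\mathbb P_F(X>x_j)+\theta_j\mathbb P_F(X=x_j)$$

satisfies $\sigma_j(G)=u_j$. Since the knots increase strictly, $x_1\ge\dots\ge x_m$, and $\theta_j<\theta_{j+1}$ whenever $x_j=x_{j+1}$. Thus $\sigma(F)\in\mathcal S$ for every $F$. Moreover,

$$S_F(x)\ge\sigma_j(F)\ \text{ for }x<x_j,\qquad S_F(x)\le\sigma_j(F)\ \text{ for }x\ge x_j.\tag{3}$$

For all $t,x\in[0,1]$,

$$L_F(t)\le tx+\int_x^1S_F .\tag{4}$$

By (3), equality holds at $(t,x)=(\sigma_j(F),x_j)$.

(a) Take $s^i=\sigma(F_i)$. Then $\sum_i\alpha_is^i=u$. The equality case of (4) gives $\sum_i\alpha_iL_{F_i}(s^i_j)=L_G(u_j)$, which proves the claim.

(b) Put $\Psi(F,z)=\ell(F)+\sum_j\mu_j\big(u_jz_j+\int_{z_j}^1S_F\big)$. This is affine in $F$, and convex and continuous in $z$. By (4) and its equality case, $W(G)=\min_{z\in\mathcal Z}\Psi(G,z)$ for every $G$. The minimax theorem gives $z\in\mathcal Z$ with $\Psi(F,z)\le v$ for all $F\in\mathcal D$. Finally, $\psi_{F,s}(z)\le\Psi(F,z)$ by (4). ∎

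### A.2 Proof of Lemma 2

**Equal gaps.** The gap of $f$ is continuous in the endpoints of the interval and monotone under inclusion. If the gap is positive, then $f$ lies strictly above the chord in the interior, so moving an endpoint inward decreases the gap strictly.

By compactness, there is an optimal partition into $k$ possibly degenerate intervals. Choose one with the fewest gaps equal to $\varepsilon$. If some gap is smaller, then an interval with gap $\varepsilon$ is adjacent to one with a smaller gap. Moving their common endpoint slightly makes both gaps smaller than $\varepsilon$, a contradiction.

**First inequality.** Let $p_j$ be the chord slope on $[u_{j-1},u_j]$, and let $t_j$ attain the gap there. The slope of $f$ between $t_j$ and $u_j$ is $p_j-\varepsilon/(u_j-t_j)$. By concavity it is at least $p_{j+1}$. Hence $\mu_j=p_j-p_{j+1}\ge\varepsilon/d_j$. Symmetrically, $\mu_j\ge\varepsilon/d_{j+1}$.

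**Second inequality.** We prove it for arbitrary knots by induction on $m$. For $m=0$, both sides equal $1$.

The $\lceil m/2\rceil$ intervals $[u_{j-1},u_{j+1}]$ with $j$ odd have disjoint interiors. An optimal partition into $\lceil m/2\rceil$ pieces has fewer breakpoints than this, so one of these intervals lies inside a single piece. For that $j$, the height of $f(u_j)$ above the chord over $[u_{j-1},u_{j+1}]$ satisfies

$$\frac{\mu_jd_jd_{j+1}}{d_j+d_{j+1}}\le e_{\lceil m/2\rceil}(f).$$

Deleting $u_j$ replaces the factors $\mu_jd_jd_{j+1}$ by $d_j+d_{j+1}$. It does not decrease any other slope drop, because the new chord slope lies between $p_{j+1}$ and $p_j$. The induction hypothesis completes the proof. ∎

### A.3 Proof of Lemma 3

Suppose $|g(a)-g(b)|\le\mathcal L|a-b|^q$. Bernstein polynomials converge uniformly and preserve both convexity and this bound. We may therefore assume that $g$ is a polynomial, provided our constants depend only on $\mathcal L$ and $q$. Indeed, an approximation within $k^{-2}$ changes each gap by at most $2k^{-2}$, and in (b) we subtract $k^{-2}$ from each functional.

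Convexity gives $|g'(t)|\le\mathcal L\min\{t,1-t\}^{q-1}$. Define

$$w(t)=\min\{t,1-t\}^{q/2-1},\qquad\chi(a)=\int_{1/2}^a\big(w+g''/w\big).$$

The integral of $g''/w$ over $[2^{-i-1},2^{-i}]$, or over its reflection, is at most $C2^{-iq/2}$. Thus $\chi$ is continuous and strictly increasing, with $|\chi|\le C$.

Let $b$ lie between $a$ and $1/2$, let $I$ be the interval between $a$ and $b$, and let $P_b$ be the tangent to $g$ at $b$. For $t\in I$ we have $|t-a|\,w(t)\le\int_Iw$, because $w$ increases away from $1/2$. Hence

$$0\le g(a)-P_b(a)=\int_I|t-a|\,g''(t)\,{\rm d}t\le\int_Iw\int_I\frac{g''}{w}\le\big(\chi(a)-\chi(b)\big)^2.\tag{5}$$

(a) Divide each half of $[0,1]$ into $\lfloor k/2\rfloor$ intervals with equal increments of $\chi$. By (5), on each interval $g$ lies within $Ck^{-2}$ above a tangent. The gap of $-g$ there is at most $Ck^{-2}$.

(b) Monotone functions with values in $[0,1]$ can be covered by ${\rm e}^{C/\delta}$ brackets of $L^2$ width $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). After rescaling, ${\rm e}^{Ck}$ brackets of width $1/k$ cover all functions $\chi\circ S_G$. Discard brackets that contain no such function.

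For each remaining bracket $[l,r]$, define $b(x)$ by letting $\chi(b(x))$ be the point of $[l(x),r(x)]$ closest to $0$. Set $\ell_0(F)=\int_0^1P_{b(x)}(S_F(x))\,{\rm d}x$. This functional is affine and at most $U_g$. If $\chi\circ S_G$ lies in the bracket, then $b(x)$ lies between $S_G(x)$ and $1/2$. Inequality (5) then gives $U_g(G)-\ell_0(G)\le k^{-2}$. ∎

## B Hard Instances

For levels $0<v_1<\dots<v_n<1$, the *staircase* with these levels is the distribution on $\{0,1/n,\dots,1\}$ whose survival function equals $v_j$ on $I_j\triangleq[1-j/n,\,1-(j-1)/n)$. Its DR is $\frac1n\sum_jh(v_j)$. It depends affinely on the levels as long as their order does not change. Below, we list distinct levels in any order and perturb them little enough to preserve their order.

Let $H_n=\{\xi\in[-1,1]^n:\sum_j\xi_j=0\}$, and let $|\cdot|$ be the Euclidean norm.

**Lemma 4 (Quadratic peak).** If $2\le n\le1+\mathsf b(h)$, there are $\gamma_n>0$ and an affine map $\xi\mapsto F_\xi$ from $H_n$ to distributions such that

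$$U_h(F_\xi)\le U_h(F_0)-\gamma_n|\xi|^2 .$$

If $h$ is strongly concave on an interval, we can take $\gamma_n=cn^{-3}$.

*Proof.* Throughout, $\rho>0$ is sufficiently small. In the first two cases, constants may depend on $n$.

*Case 1: $\mathsf b(h)=\infty$.* Every open interval on which $h$ is not convex contains a point $t$ such that

$$h(t+y)\le h(t)+py-cy^2\quad\text{for small }|y|\tag{6}$$

for some $p\in\mathbb R$ and $c>0$. To see this, choose a subinterval $[a,b]$ on which $h$ somewhere exceeds its chord $P$. For small $c$, the function $h(x)-P(x)-c(x-a)(b-x)$ has a positive maximum on $[a,b]$. Any maximizer satisfies (6).

Take $2n$ such points in disjoint intervals. Either $n$ of them have $p_j\ne0$, or $n$ of them have $p_j=0$. Use the levels $t_j+\rho\xi_j/p_j$ or $t_j+\rho\xi_j$, respectively. The linear terms in (6) sum to zero, which proves the claim.

*Case 2: $\mathsf b(h)<\infty$.* Now $h$ is convex on each interval cut out by the bends. At a bend $t$ we must have $h'(t-)>h'(t+)$, allowing infinite values. Choose $p\ne0$ strictly between these derivatives. Then $h(t+y)\le h(t)+py-c|y|$ for small $|y|$.

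Take bends $t_1,\dots,t_{n-1}$ with such slopes $p_j$. Since $h$ is piecewise convex and not constant, it has a derivative $p_n\ne0$ at some other point $t_n\in(0,1)$. With levels $t_j+\rho\xi_j/p_j$,

$$n\big[U_h(F_\xi)-U_h(F_0)\big]\le-c\rho\sum_{j<n}|\xi_j|+o(\rho)|\xi_n| .$$

The claim follows from $|\xi_n|\le\sum_{j<n}|\xi_j|$ and $|\xi|^2\le\|\xi\|_1$.

*Case 3: strong concavity.* Shrink the interval to a compact $J\subset(0,1)$ on which all supergradients satisfy $c\le|p|\le C$. Inequality (6) holds throughout $J$ with one constant. Let $t_1,\dots,t_n$ divide $J$ into $n+1$ equal parts, with supergradients $p_j$. Use the levels $t_j+\rho\xi_j/(np_j)$, where $\rho$ does not depend on $n$. Averaging (6) gives $\gamma_n=cn^{-3}$. ∎

Call arms $F_1,\dots,F_N$ with partners $G_1,\dots,G_N$ *$\varepsilon$-hard* if the following holds for every $i$. Any mixture $G$ of $F_1,\dots,F_N,G_i$ that puts weight at most $1/10$ on $F_i$ satisfies

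$$U_h(G)\le U_h\big(\tfrac12F_i+\tfrac12G_i\big)-\varepsilon .$$

**Lemma 5 (Hard families).** For every $N\ge2$, there is an $\varepsilon$-hard family of size $N$ with

(a) $\varepsilon=cN^{-2/m}$, if $h$ is $m$-polygonal;

(b) $\varepsilon=c(\log N)^{-2}$, if $h$ is strongly concave on an interval;

(c) $\varepsilon=c_rN^{-4/(r-1)}$ for any fixed integer $r\ge2$, if $\mathsf b(h)=\infty$.

*Proof.* (a) Near the $j$th kink, $h(u_j+t)=h(u_j)+p_jt-\mu_j|t|/2$. Let $t_0$ be interior to a linear piece with slope $p_0\ne0$. For $(x,y)\in[-1,1]^m\times[-m,m]$, take the staircase with the $m+1$ levels

$$u_j+\frac{2\rho x_j}{\mu_j}\quad(1\le j\le m),\qquad t_0+\frac{\rho}{p_0}\Big(y-\sum_j\frac{2p_jx_j}{\mu_j}\Big).$$

For a small fixed $\rho$, its DR is a constant plus $\frac{\rho}{m+1}(y-\|x\|_1)$. It thus suffices to work with the objective $y-\|x\|_1$.

Put $\delta=N^{-1/m}/4$ and choose $N$ points of a grid of mesh $\delta$ in $[\frac14,\frac12]^m$. Each point $a$ gives the arm $(a,-|a|^2/2)$ and the partner $(-a,3|a|^2/2)$. Their midpoint has objective $|a|^2/2$.

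The objective minus $|a|^2/2$ is bounded above by the affine function

$$y+(1+\delta^2/m)\,a^\top x-|a|^2/2 .$$

At the arm of a grid point $a'$, this function equals $-|a-a'|^2/2+\delta^2a^\top a'/m$. This is at most $\delta^2/4$ for $a'=a$, and at most $-\delta^2/4$ otherwise. At the partner of $a$, it equals $-\delta^2|a|^2/m\le-\delta^2/16$. A mixture with weight at most $1/10$ on the arm of $a$ therefore loses at least $\frac9{160}\delta^2-\frac1{40}\delta^2=\delta^2/32$.

(b), (c) Let $\omega_1,\dots,\omega_N\in\mathbb R^r$ be unit vectors with pairwise inner products at most $1-2\kappa$, where $0<\kappa\le1$. Use the points $a_i=(\omega_i,1)$ as arms and $-a_i$ as partners. Each midpoint is $0$.

The vector $(\omega_i,\kappa-1)$ has norm at most $\sqrt2$. Its inner product is $\kappa$ with $a_i$, and at most $-\kappa$ with $-a_i$ and with every other $a_j$. Hence a mixture $x$ of these points with weight at most $1/10$ on $a_i$ satisfies

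$$|x|^2\ge(4\kappa/5)^2/2\ge\kappa^2/4 .\tag{7}$$

It remains to map the points linearly into $H_n$ and apply Lemma 4.

For (b), take $r=\lceil8\log N\rceil$, $\kappa=1/4$, and $\omega_i\in\{\pm r^{-1/2}\}^r$. Such vectors can be chosen greedily, since by Hoeffding's inequality each choice excludes at most a fraction ${\rm e}^{-r/8}$ of the candidates. Map $x=(x',y)$ to

$$\xi=(\sqrt r\,x',\ y\mathbf 1_r,\ -\sqrt r\,x',\ -y\mathbf 1_r)\in H_{4r}.$$

Then $|\xi|^2=2r|x|^2$, so (7) and Lemma 4 give a loss of at least $cr^{-2}$.

For (c), the unit sphere in $\mathbb R^r$ contains $N$ points at pairwise distance at least $c_rN^{-1/(r-1)}$. This allows $\kappa=c_rN^{-2/(r-1)}$. Map $x$ to $(x,-x)\in H_{2r+2}$ and use (7). ∎

## C Support Size

### C.1 Proof of Theorem 2

**Upper bound.** Fix a partition with knots $u_1,\dots,u_{k-1}$ and largest gap $\varepsilon$. Let $\underline h$ equal the greatest convex minorant of $h$ on each piece. It agrees with $h$ at the knots, and $h-\varepsilon\le\underline h\le h$.

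Let $G$ be an optimal mixture, and take its functionals $\sigma_j$ from Appendix A.1. Write $G_\beta=\sum_i\beta_iF_i$ and consider the polytope

$$\mathcal P=\Big\{\beta\ge0:\ \sum_i\beta_i=1,\ \ \sigma_j(G_\beta)=u_j\text{ for }1\le j<k\Big\}.$$

It contains the weights of $G$. It is defined by $k$ equalities, so its vertices have at most $k$ nonzero coordinates.

By (3), for each fixed $x$ the values $S_{G_\beta}(x)$, $\beta\in\mathcal P$, all lie in one piece of the partition. Hence $\beta\mapsto U_{\underline h}(G_\beta)$ is convex on $\mathcal P$. Some vertex $\beta$ therefore satisfies

$$U_h(G_\beta)\ge U_{\underline h}(G_\beta)\ge U_{\underline h}(G)\ge U_h(G)-\varepsilon .$$

**Lower bound for concave $h$.** Let $n=4k$ and assume $\varepsilon=e_n(h)>0$. Take the $n$ intervals of Lemma 2. Let $t_j$ attain the gap on the $j$th interval, and let $P_j$ be the chord of that interval raised by $\varepsilon$. The convex function $P_j-h$ has minimum $0$ at $t_j$ and equals $\varepsilon$ at $u_{j-1}$ and $u_j$. It is thus nonnegative everywhere, and at least $\varepsilon$ outside $(u_{j-1},u_j)$.

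Let $G$ be the staircase with levels $t_j$. The affine functional $\ell(F)=\sum_j\int_{I_j}P_j(S_F(x))\,{\rm d}x$ satisfies $\ell(G)=U_h(G)$. Let $\mathcal A$ be the vertex set of the polytope of distributions $F$ on $\{0,1/n,\dots,1\}$ with $\ell(F)=\ell(G)$. Then $G\in\operatorname{conv}\mathcal A$, and each arm has at most two atoms.

A mixture $F$ of $k$ arms has at most $2k$ atoms. Its survival function is constant on each $I_j$ and takes at most $2k-1$ values in $(0,1)$. For at least $n/2$ indices $j$, its value on $I_j$ therefore lies outside $(u_{j-1},u_j)$. Hence

$$U_h(F)\le\ell(F)-\varepsilon/2=U_h(G)-\varepsilon/2 .$$

**Curved $h$.** Adding a convex function does not increase any gap, so $e_k(h)\le e_k(f)\le Ck^{-2}$ by Lemma 3(a).

For the lower bound, let $h$ be strongly concave on $[a,b]$, and put $h_0(t)=h(a+(b-a)t)-h(a)$. Replacing $S_F$ by $a+(b-a)S_F$ on $[0,1)$ is an affine map of distributions, under which $U_h$ pulls back to $U_{h_0}+h(a)$. Thus $\Gamma(k)\ge\frac12e_{4k}(h_0)$. Every partition into $4k$ pieces has a piece of length at least $1/(4k)$, so strong concavity gives $e_{4k}(h_0)\ge ck^{-2}$. ∎

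### C.2 Proof of Theorem 1

If $\mathsf b(h)$ is finite, partitioning at the bends gives $e_{1+\mathsf b(h)}(h)=0$. Theorem 2 then gives the upper bound.

For the lower bound, let $n=\min\{K,1+\mathsf b(h)\}$ and assume $n\ge2$. In Lemma 4, take the $n$ arms with $\xi=\mathbf e_i-\mathbf 1/n$. The mixture with weights $\alpha$ is $F_{\alpha-\mathbf 1/n}$, so only the uniform mixture is optimal. Adding $K-n$ copies of the first arm does not reduce the required support. ∎

## D Proof of Theorem 3

### D.1 Convex Distortions and Lower Bounds

If $h$ is convex, then $U_h$ is convex and $V(\mathcal A)=\max_{F\in\mathcal A}U_h(F)$. Keeping a best arm proves (i).

For the lower bounds, let $\mathcal A$ be an $\varepsilon$-hard family of size $M+1$. Every shortlist omits some $F_i$, and then $\mathcal C=\{G_i\}$ causes a loss of at least $\varepsilon$. Lemma 5 gives the lower bounds in (ii) and (iii). It also gives (iv), since $r$ is arbitrary.

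In the upper bounds we may assume that $M$ exceeds a constant, because the loss is always at most $2\|h\|_\infty$. Let $\mathcal B$ be the output of the rule, fix $\mathcal C$, and put $v=V(\mathcal B\cup\mathcal C)$.

### D.2 Upper Bound for Polygonal Distortions

**Loss.** Let $F\in\mathcal A$, $s\in Q$ and $z\in R$, and write $\psi_{Q,R}=\psi_{F',s'}$. The record is largest at $y_R$, so

$$\psi_{F,s}(z)-\psi_{Q,R}(z)\le\langle s'-s,z-y_R\rangle_\mu\le\eta .$$

Apply this to a pair $(F,s)$ that attains $E(z)$. Then $(Q,R)$ is active, so $F'\in\mathcal B$ and $E(z)\le\psi_{F',s'}(z)+\eta$.

Now take $z$ from Lemma 1(b) for $\mathcal B\cup\mathcal C$. We obtain $\psi_{F,s}(z)\le v+\eta$ for all $F\in\mathcal A\cup\mathcal C$ and all $s$. Lemma 1(a) gives $V(\mathcal A\cup\mathcal C)\le v+\eta$.

**Size.** Consider two active pairs $(Q,R)$ and $(Q',R')$. Let their records have parameters $s$ and $s'$, and let $z$ and $z'$ witness that they are active. Then

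$$\psi_{Q,R}(z)\ge\psi_{Q',R'}(z)-\eta,\qquad\psi_{Q',R'}(z')\ge\psi_{Q,R}(z')-\eta .$$

Adding these inequalities gives $\langle s-s',z-z'\rangle_\mu\le2\eta$.

Suppose that $y_Q-y_R=y_{Q'}-y_{R'}$. Each coordinate of $(s-s')-(z-z')$ then has absolute value at most $2/n$. Hence

$$\|s-s'\|_\mu^2+\|z-z'\|_\mu^2=\|(s-s')-(z-z')\|_\mu^2+2\langle s-s',z-z'\rangle_\mu\le8\eta .$$

Since $\eta=Cn^{-2}$, at most $C$ active pairs share a value of $y_Q-y_R$. There are at most $(2n)^m$ such values, so $|\mathcal B|\le Cn^m$ at all times. Taking $n\asymp M^{1/m}$ proves (ii).

### D.3 Upper Bound for Curved Distortions

The concave function $f=h-g$ is strongly concave on an interval. Together with Lemma 3(a), this gives $e_j(f)\asymp j^{-2}$ for all $j\ge1$. Recall that $\varepsilon=e_k(f)$ and $m=k-1$.

**Loss.** Fix $\ell_0\in\mathcal N_k$ and let $W=\ell_0+U_{\tilde f}$. Since $W\le U_h$, Lemma 1(b) gives $z\in\mathcal Z$ with

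$$\psi_{F,s}(z)\le v\qquad\text{for all }F\in\mathcal B\cup\mathcal C,\ s\in\mathcal S.\tag{8}$$

Round each coordinate of $z$ down to a multiple of $1/k$, obtaining $y\in\mathcal Z$. Let $F\in\mathcal A$, and let $s$ lie in a type $Q$. The top scorer for $(W,Q,y)$ provides $F'\in\mathcal B$ and $s'\in Q$ with $\lambda\psi_{F,s}(y)\le\lambda'\psi_{F',s'}(y)$. Here $\lambda,\phi$ are evaluated at $s$, and $\lambda',\phi'$ at $s'$. Therefore

$$\begin{aligned}
\lambda\big(\psi_{F,s}(z)-v\big)
&=\lambda\psi_{F,s}(y)+\langle\phi,z-y\rangle_\mu-\lambda v\\
&\le\lambda'\big(\psi_{F',s'}(z)-v\big)+\langle\phi-\phi',z-y\rangle_\mu+(\lambda'-\lambda)v\\
&\le\varepsilon(1+|v|).
\end{aligned}$$

The last step uses (8) and the bounds $\mu_j|\phi_j-\phi'_j|\le\varepsilon$, $|z_j-y_j|\le1/k$ and $|\lambda-\lambda'|\le\varepsilon$. Dividing by $\lambda$ gives

$$\psi_{F,s}(z)\le v+\varepsilon(1+|v|)\,\zeta(s).$$

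By (8), this also holds for $F\in\mathcal C$. Apply Lemma 1(a) to any $G\in\operatorname{conv}(\mathcal A\cup\mathcal C)$. Since $\sum_i\alpha_i\zeta(s^i)=\zeta(u)=2$, we get

$$W(G)\le v+2\varepsilon(1+\|h\|_\infty).$$

This holds for every $\ell_0\in\mathcal N_k$. Lemma 3(b) and $f\le\tilde f+\varepsilon$ now give $V(\mathcal A\cup\mathcal C)\le v+Ck^{-2}$.

**Size.** With the convention $\phi_0=\phi_k=0$, define

$$\Phi\triangleq\Big\{\phi\in\mathbb R^m:\ \sum_{j=1}^k\frac{|\phi_j-\phi_{j-1}|}{d_j}\le k\Big\}.$$

Every $\phi(s)$ lies in $\Phi$. Indeed, $|\phi_j(s)-\phi_{j-1}(s)|\le\lambda(s)(d_j+s_j-s_{j-1})$, so the sum is at most $\lambda(s)k\zeta(s)=k$.

The indices $i_1,\dots,i_m$ of a type specify a box with side lengths $\varepsilon/\mu_j$ that meets $\Phi$. By the first inequality in (2), moving within this box changes $\phi_j-\phi_{j-1}$ by at most $2d_j$. The whole box therefore lies in $3\Phi$.

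Choose $j^\star$ with $d_{j^\star}\ge1/k$. The map $\phi\mapsto(\phi_j-\phi_{j-1})_{j\ne j^\star}$ preserves volume and sends $3\Phi$ into a cross-polytope with semi-axes $3kd_j$. Thus

$$\operatorname{vol}(3\Phi)\le\frac{(6k)^m}{m!}\prod_{j\ne j^\star}d_j\le k(6{\rm e})^k\prod_{j=1}^kd_j .$$

The boxes have disjoint interiors. By the second inequality in (2), their number is at most

$$k(6{\rm e})^k\prod_{j=1}^m\frac{e_{\lceil j/2\rceil}(f)}{e_k(f)}\le C^k\prod_{j=1}^{k-1}\Big(\frac kj\Big)^2\le(C{\rm e}^2)^k .$$

There are at most $1+1/\varepsilon\le Ck^2$ choices of $i_0$, at most $\binom{k+m}{m}\le4^k$ choices of $y$, and at most ${\rm e}^{Ck}$ choices of $\ell_0$. Hence $|\mathcal B|\le{\rm e}^{Ck}$ at all times. Taking $k\asymp\log M$ proves (iii). ∎

## E Proof of Theorem 4

**Upper bound.** We may assume $\delta\le1/2$, since otherwise the bound is trivial. Then $Kn_0\le2\delta T\le T$, so the policy of Section 3.4 is feasible. Its final frequencies are within total variation distance $(Kn_0+K)/T\le4\delta$ of $\alpha$.

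Let $\hat F_i$ be the empirical CDFs and $D=\max_i\|\hat F_i-F_i\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give $\mathbb P(D>t)\le2K{\rm e}^{-2n_0t^2}$, so $\mathbb ED\le C\delta$.

Let $\mathcal L$ be the Hölder constant of $h$. For every weight vector, the true and empirical DRs differ by at most $\mathcal LD^q$. Apply Theorem 3 to the empirical distributions with $\mathcal C$ empty. The regret is at most

$$C\varrho(M)+2\mathcal L\,\mathbb ED^q+\mathcal L(4\delta)^q\le C\big(\varrho(M)+\delta^q\big).$$

**Memory term of the lower bound.** Let $N=2M+20$, so that $N<K$. Lemma 5 gives an $\varepsilon$-hard family of size $N$ with $\varepsilon\ge c\varrho(M)$. Draw $i$ uniformly from $\{1,\dots,N\}$. Present $F_1,\dots,F_N$, followed by $K-N$ copies of $G_i$.

Until the policy moves on to arm $N+1$ or the horizon ends, its history is independent of $i$. After that moment, at most $M$ of the first $N$ arms can still be pulled. Fewer than $10$ of them have already been pulled more than $T/10$ times. So with probability at least $1-(M+10)/N=1/2$, the final weight of $F_i$ is at most $1/10$. The loss is then at least $\varepsilon$, and it is never negative. Hence the regret is at least $\varepsilon/2$ for some $i$.

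**Sampling term of the lower bound.** Wang (2023, Theorem 1) shows the following for the expected-reward objective. If $T\ge K$, every single-pass policy that stores at most $K/20$ arms has expected cumulative regret at least $cK^{1/3}T^{2/3}$ on some Bernoulli instance.

Since $h$ is polygonal or curved, there are $a\ne b$ in $[0,1]$ such that $t\mapsto h(a+(b-a)t)$ increases with slope at least $c$ on $[0,1]$. Given a Bernoulli instance, replace each observed reward $X$ by a fresh ${\rm Bern}(a+(b-a)X)$ draw, and run the DR policy on these rewards. Since $U_h({\rm Bern}(p))=h(p)$, its DR regret is at least $c/T$ times the cumulative regret on the original instance. This gives the bound $c(K/T)^{1/3}$.

The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
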